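# A SHORT PROOF OF STRONG CONVERGENCE OF THE HYBRID VISCOSITY APPROXIMATION METHOD IN REFLEXIVE SPACES WITH A WEAKLY CONTINUOUS DUALITY MAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** L. C. Ceng and H. K. Xu [Taiwanese J. Math. 11 (2007) 661-682] studied the algorithm $x_{n+1}=\alpha_n(u+f(x_n))+(1-\alpha_n)[J_{r_n}x_n-\lambda_nF(J_{r_n}x_n)]$ in a reflexive Banach space with a weakly continuous duality map. Here $J_r$ is the resolvent of an m-accretive operator having a zero, $f$ is a contraction, and $F$ is a strongly accretive, strictly pseudocontractive perturbation. We give a short, self-contained proof of their strong convergence theorem. The usual recursive estimate of $\|x_{n+1}-x_n\|$ is replaced by one observation: the numbers $\limsup_n\|x_{n+k}-x_n\|$ form a bounded convex sequence in $k$ which starts at zero, so they all vanish. A refinement shows that the conditions $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\inf r_n>0$ and $\lambda_n/\alpha_n\to0$ already suffice.

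*Mathematics Subject Classification*: 47H06, 47H09, 47J25.

*Key words and phrases*: Viscosity approximation, m-Accretive operator, Asymptotic regularity, Convex sequence, Weakly continuous duality map.

## 1. INTRODUCTION

Throughout, $X$ is a real Banach space with dual $X^*$ and normalized duality map
$$J(x)=\{x^*\in X^*:\langle x,x^*\rangle=\|x\|^2=\|x^*\|^2\}.$$
A set-valued operator $A$ in $X$ is *accretive* if, whenever $a\in Ax$ and $b\in Ay$, some $x^*\in J(x-y)$ satisfies $\langle a-b,x^*\rangle\ge0$. Pairing with this functional gives
$$\|x-y\|\le\|x-y+t(a-b)\|,\qquad t>0.\tag{1.1}$$
If in addition $I+rA$ is onto for every $r>0$, then $A$ is *m-accretive*. In that case (1.1) shows that the resolvent $J_r=(I+rA)^{-1}$ is a nonexpansive self-mapping of $X$. Its fixed points form the zero set $N(A)=A^{-1}(0)$, and $(x-J_rx)/r\in AJ_rx$ for all $x$.

Xu [14] approximated zeros of $A$ by the iteration $x_{n+1}=\alpha_nu+(1-\alpha_n)J_{r_n}x_n$. Chen and Zhu [5] replaced the point $u$ by $f(x_n)$, where $f$ is $\alpha$-contractive, that is, Lipschitz with a constant $\alpha\in(0,1)$. Ceng and Xu [3] then considered the perturbed algorithm
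$$x_{n+1}=\alpha_n(u+f(x_n))+(1-\alpha_n)[J_{r_n}x_n-\lambda_nF(J_{r_n}x_n)],\qquad n\ge0,\tag{1.2}$$
with $u,x_0\in X$, $\alpha_n\in(0,1)$, $r_n>0$ and $\lambda_n\in[0,1)$.

In their main result [3, Theorem 4.1], $X$ is reflexive with a weakly continuous duality map $J_\varphi$, the set $N(A)$ is nonempty, and $F:X\to X$ is $\delta$-strongly accretive and $\lambda$-strictly pseudocontractive with $\delta+\lambda\ge1$. The parameters satisfy
$$\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad r_n\ge\varepsilon>0,\qquad\lambda_n/\alpha_n\to0,\tag{1.3}$$
$$\sum_n|\alpha_{n+1}-\alpha_n|<\infty,\qquad\sum_n|r_{n+1}-r_n|<\infty,\qquad\sum_n|\lambda_{n+1}-\lambda_n|<\infty.\tag{1.4}$$
There are three conclusions:

- (I) boundedness of $\{x_n\}$, with all its weak limit points in $N(A)$;
- (II) strong convergence to a zero of $A$, provided $\{f(x_n)\}$ converges strongly;
- (III) strong convergence to a zero of $A$, provided $\limsup_n\langle f(x_n),J_\varphi(x_n-Qu)\rangle\le0$, where $Q$ is the sunny nonexpansive retraction onto $N(A)$.

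The central step in such theorems is to show that the residual $(x_n-J_{r_n}x_n)/r_n$ tends to zero. In [3] one subtracts two consecutive instances of (1.2), compares the resolvents by the resolvent identity, and applies a lemma on recursive inequalities. This is where (1.4) is needed. Chancelier's shorter treatment of the case $\lambda_n=0$ [4, Theorem 14 and Lemma 24] follows the same route, as does the analysis with error terms by Firmino and Leuştean [6, Proposition 4.2].

Conditions like (1.4) have been avoided in other settings. Suzuki [11] did so for Halpern's iteration of an averaged mapping. Aoyama and Toyoda [1] did so for resolvents in uniformly convex spaces with a uniformly Gâteaux differentiable norm; see [15] for viscosity versions. The spaces in [3], however, need not even be strictly convex, since every smooth finite-dimensional space qualifies.

Our argument is motivated by Reich and Shafrir [10], who proved that a firmly nonexpansive mapping $T$ satisfies
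$$\lim_n\|T^{n+k}x-T^nx\|=k\lim_n\|T^{n+1}x-T^nx\|.$$
The idea of comparing all the $k$-step displacements is theirs. We observe that, with upper limits, the part we need becomes a convexity inequality in $k$, and that this inequality is unaffected by errors tending to zero. The terms of (1.2) involving $u$, $f$ and $F$ are such errors. Hence the central step takes a few lines and involves none of them (Theorem 3.1).

The remaining steps are classical in outline, and we prove them directly. The proof uses no resolvent identity, summability of differences, subdifferential inequality, Opial-type identity or sunny nonexpansive retraction. Its outside tools are the contraction principle and weak sequential compactness in reflexive spaces. It yields strong convergence without the provisos in (II) and (III), as was known for $\lambda_n=0$ [4, 5].

The complete proof of [3, Theorem 4.1] consists of Section 2, Theorem 3.1, Theorem 4.1 and Corollary 4.1. Theorems 3.2 and 4.2 are supplements, which assume only (1.3) about the parameters and also cover uniformly smooth spaces. The results on an implicit scheme in [3, Section 3] are neither used nor reproved.

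## 2. PRELIMINARIES

From now on $A$ is an m-accretive operator in $X$. The three facts in this section are known, and their proofs are included for completeness. The first is familiar from the generation theory of nonlinear semigroups; see Kobayashi [7].

**Lemma 2.1.** *For $x,y\in X$ and $r,s>0$,*
$$\|J_rx-J_sy\|\le\frac{s}{r+s}\|x-J_sy\|+\frac{r}{r+s}\|J_rx-y\|.$$

*Proof.* Apply (1.1) at the points $J_rx$ and $J_sy$ with $a=(x-J_rx)/r$, $b=(y-J_sy)/s$ and $t=rs/(r+s)$. The vector on the right of (1.1) is then $\frac{s}{r+s}(x-J_sy)+\frac{r}{r+s}(J_rx-y)$. ∎

Let $\varphi$ be a gauge, that is, an increasing homeomorphism of $[0,\infty)$ onto itself. Its duality map is given by $J_\varphi(0)=\{0\}$ and $J_\varphi(x)=\frac{\varphi(\|x\|)}{\|x\|}J(x)$ for $x\ne0$. The space $X$ *has a weakly continuous duality map* [2] if some $J_\varphi$ is single-valued and sequentially continuous from the weak to the weak\* topology. We then write $j=J_\varphi$. This map is odd and satisfies
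$$\langle x,j(x)\rangle=\|x\|\varphi(\|x\|),\qquad\|j(x)\|=\varphi(\|x\|).$$
Accretivity now reads $\langle a-b,j(x-y)\rangle\ge0$ for $a\in Ax$ and $b\in Ay$. Weak convergence is written $\rightharpoonup$.

The next lemma uses the device, going back to Minty [8], of testing against a resolvent.

**Lemma 2.2.** *Let $X$ have a weakly continuous duality map. If $a_n\in Av_n$, $a_n\to0$ and $v_n\rightharpoonup v$, then $v\in N(A)$.*

*Proof.* Put $w=J_1v$, so that $v-w\in Aw$. Then
$$0\le\langle a_n-(v-w),j(v_n-w)\rangle\to-\|v-w\|\varphi(\|v-w\|).$$
Hence $v=w=J_1v$. ∎

The limit of the algorithm is identified by the argument of Browder [2] and Reich [9], with a contraction in place of a constant anchor.

**Proposition 2.1.** *Let $X$ be reflexive with a weakly continuous duality map, let $N(A)\ne\emptyset$, and let $g:X\to X$ be $\alpha$-contractive. Then exactly one $q\in N(A)$ satisfies*
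$$\langle g(q)-q,j(p-q)\rangle\le0\qquad\text{for all }p\in N(A).\tag{2.1}$$

*Proof.* For $k\ge1$ let $z_k$ be the fixed point of the contraction $J_k\circ g$. Then $(g(z_k)-z_k)/k\in Az_k$, so for every $p\in N(A)$,
$$\begin{aligned}0&\le\langle g(z_k)-z_k,j(z_k-p)\rangle\\&\le\langle g(p)-p,j(z_k-p)\rangle-(1-\alpha)\|z_k-p\|\varphi(\|z_k-p\|).\end{aligned}\tag{2.2}$$
In particular $(1-\alpha)\|z_k-p\|\le\|g(p)-p\|$. Thus $\{z_k\}$ is bounded and $(g(z_k)-z_k)/k\to0$. Some subsequence converges weakly to a point $q$, and $q\in N(A)$ by Lemma 2.2.

Taking $p=q$ in (2.2) shows that this subsequence converges strongly, because $j(z_k-q)\to0$ weak\* along it. The first inequality in (2.2) then gives (2.1) in the limit. If $q'$ is another solution, adding the inequalities for $q$ and $q'$ gives $(1-\alpha)\|q-q'\|\varphi(\|q-q'\|)\le0$, so $q=q'$. ∎

## 3. ASYMPTOTIC REGULARITY OF RESOLVENT ITERATIONS

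In this section $X$ is an arbitrary real Banach space. We consider any sequence satisfying
$$\{x_n\}\text{ is bounded}\qquad\text{and}\qquad x_{n+1}-J_{r_n}x_n\to0.\tag{3.1}$$

**Theorem 3.1.** *If (3.1) holds and $r_{n+1}/r_n\to1$, then $x_n-J_{r_n}x_n\to0$.*

*Proof.* Put $D_k=\limsup_n\|x_{n+k}-x_n\|$ for $k\ge0$. Fix $k\ge1$ and apply Lemma 2.1 with $(x,r)=(x_{n+k},r_{n+k})$ and $(y,s)=(x_n,r_n)$. Both weights tend to $\frac12$ as $n\to\infty$, so by (3.1),
$$\|x_{n+k+1}-x_{n+1}\|\le\tfrac12\|x_{n+k}-x_{n+1}\|+\tfrac12\|x_{n+k+1}-x_n\|+o(1).$$
Therefore
$$2D_k\le D_{k-1}+D_{k+1}.$$
Since $D_0=0$, this convexity gives $D_k\ge kD_1$ for all $k$. But $\{D_k\}$ is bounded, so $D_1=0$. The assertion now follows from (3.1). ∎

Theorem 3.1 is all that the theorem of Ceng and Xu requires. For irregular $\{r_n\}$ the same idea works if the gap between two indices is measured by the sum of the step sizes between them. Convexity then takes the form of a maximum principle.

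**Theorem 3.2.** *If (3.1) holds and $r_n\ge\varepsilon>0$ for all $n$, then $(x_n-J_{r_n}x_n)/r_n\to0$.*

*Proof.* Put $y_n=J_{r_n}x_n$ and $M=\sup_{m,n}\|y_n-y_m\|<\infty$. Fix $\eta>0$ and define, for $m\le n$ and $k\ge0$,
$$v(m,n)=\|y_n-y_m\|-\eta\sum_{i=m+1}^nr_i,\qquad V_k=\limsup_{m\to\infty}v(m,m+k)\in[-\infty,M].$$
For $1\le m<n$, Lemma 2.1 can be rearranged as
$$\frac{\|y_n-y_m\|-\|x_n-y_m\|}{r_n}\le\frac{\|y_n-x_m\|-\|y_n-y_m\|}{r_m}.$$
Replace $x_n$ by $y_{n-1}$ and $x_m$ by $y_{m-1}$, and subtract $\eta$ from both sides. By (3.1) and $r_m,r_n\ge\varepsilon$, we obtain
$$\frac{v(m,n)-v(m,n-1)}{r_n}\le\frac{v(m-1,n)-v(m,n)}{r_m}+o(1)\qquad(m\to\infty).\tag{3.2}$$

Since $V_0=0$ and $V_k\le M-k\eta\varepsilon$, there is a least index $k$ at which $V_k$ is maximal. Suppose $k\ge1$. Then $V_k>0$ and $V_k>V_{k-1}$. Put $n=m+k$ and let $m\to\infty$ along a subsequence on which $0<v(m,n)\to V_k$. On it $r_n\le M/\eta$, so the left side of (3.2) has a positive lower limit. The right side has a nonpositive upper limit, because $V_{k+1}\le V_k$ and $r_m\ge\varepsilon$. This is a contradiction.

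Hence the maximum is $V_0=0$, and so $V_1\le0$. By (3.1) this gives $\|x_n-y_n\|\le\eta r_n+o(1)$. Thus $\limsup_n\|x_n-y_n\|/r_n\le\eta$ for every $\eta>0$. ∎

## 4. APPROXIMATION OF ZEROS OF m-ACCRETIVE OPERATORS

We return to algorithm (1.2). Say that $F:X\to X$ has *linear growth* if there is a constant $C$ with $\|Fx\|\le C(1+\|x\|)$ for all $x$.

**Theorem 4.1.** *Let $X$ be reflexive with a weakly continuous duality map, and let $A$ be m-accretive with $N(A)\ne\emptyset$. Let $f:X\to X$ be $\alpha$-contractive and let $F$ have linear growth. Assume (1.3) and $r_{n+1}/r_n\to1$. Then the sequence (1.2) converges strongly to the solution $q\in N(A)$ of (2.1) for $g=u+f$.*

*Proof.* Take $q$ from Proposition 2.1 and put
$$\kappa=1-\alpha,\qquad h=g(q)-q,\qquad d_n=\|x_n-q\|,$$
$$y_n=J_{r_n}x_n,\qquad e_n=-(1-\alpha_n)\frac{\lambda_n}{\alpha_n}F(y_n).$$
Then (1.2) reads $x_{n+1}=\alpha_ng(x_n)+(1-\alpha_n)y_n+\alpha_ne_n$. Since $\|g(x_n)-g(q)\|\le\alpha d_n$ and $\|y_n-q\|\le d_n$,
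$$\|x_{n+1}-q-\alpha_n(h+e_n)\|\le(1-\kappa\alpha_n)d_n.\tag{4.1}$$

*Step 1: (3.1) holds.* By linear growth and $\lambda_n/\alpha_n\to0$, we have $\|e_n\|\le\frac\kappa2(1+d_n)$ for all large $n$. For these $n$, (4.1) gives
$$d_{n+1}\le\Big(1-\frac{\kappa\alpha_n}2\Big)d_n+\frac{\kappa\alpha_n}2\Big(1+\frac{2\|h\|}\kappa\Big)\le\max\Big\{d_n,\,1+\frac{2\|h\|}\kappa\Big\}.$$
So $\{x_n\}$ is bounded. Consequently $e_n\to0$ and $x_{n+1}-y_n=\alpha_n(g(x_n)-y_n+e_n)\to0$.

*Step 2: weak limit points.* By Theorem 3.1 and $r_n\ge\varepsilon$, the vectors $a_n=(x_n-y_n)/r_n\in Ay_n$ tend to zero. If $x_{n_i+1}\rightharpoonup p$, then $y_{n_i}\rightharpoonup p$, so $p\in N(A)$ by Lemma 2.2. Hence $\langle h,j(x_{n_i+1}-q)\rangle\to\langle h,j(p-q)\rangle\le0$ by (2.1). Every subsequence of $\{x_n\}$ has a weakly convergent subsequence, and therefore
$$\limsup_{n\to\infty}\langle h,j(x_{n+1}-q)\rangle\le0.\tag{4.2}$$

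*Step 3: convergence.* Fix $\eta>0$. By (4.2) and $e_n\to0$, there is $n_0$ such that
$$\langle h+e_n,j(x_{n+1}-q)\rangle\le\kappa\eta\varphi(\eta),\qquad n\ge n_0.$$
Suppose $n\ge n_0$ and $d_{n+1}>\eta$. Pair the vector in (4.1) with $j(x_{n+1}-q)$ and divide by $\varphi(d_{n+1})>\varphi(\eta)$. This gives $d_{n+1}\le(1-\kappa\alpha_n)d_n+\kappa\alpha_n\eta$. Writing $t^+=\max\{t,0\}$, we thus have, whether or not $d_{n+1}>\eta$,
$$(d_{n+1}-\eta)^+\le(1-\kappa\alpha_n)(d_n-\eta)^+,\qquad n\ge n_0.$$
Since $\sum\alpha_n=\infty$, the product of the factors $1-\kappa\alpha_n$ tends to zero. Hence $\limsup_nd_n\le\eta$ for every $\eta>0$, and $x_n\to q$. ∎

**Corollary 4.1** (Ceng and Xu [3, Theorem 4.1]). *Let $X$, $A$ and $f$ be as in Theorem 4.1. Let $F$ be $\delta$-strongly accretive and $\lambda$-strictly pseudocontractive, where $\delta,\lambda\in(0,1)$ and $\delta+\lambda\ge1$. Assume (1.3) and (1.4). Then the sequence (1.2) converges strongly to a zero of $A$. In particular, (I), (II) and (III) hold.*

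*Proof.* We have $|r_{n+1}/r_n-1|\le|r_{n+1}-r_n|/\varepsilon\to0$. Strict pseudocontractivity means that for all $x,y$ there is $x^*\in J(x-y)$ such that $w=x-y-(Fx-Fy)$ satisfies $\lambda\|w\|^2\le\langle w,x^*\rangle$. So $\|w\|\le\|x-y\|/\lambda$. Thus $F$ is Lipschitz and has linear growth, and Theorem 4.1 applies. ∎

The corollary also contains [3, Theorem 4.2], which asserts the same convergence under further assumptions.

We finish by dropping the condition on $r_{n+1}/r_n$ and admitting uniformly smooth spaces. In such a space $J$ is single-valued and uniformly continuous on bounded sets, and we take $\varphi(t)=t$ and $j=J$.

For this case only, we quote a result of Xu [13, Theorem 4.1]. Let $X$ be uniformly smooth, let $T:X\to X$ be nonexpansive with a fixed point, and let $g:X\to X$ be a contraction. Then the solutions of $w_t=tg(w_t)+(1-t)Tw_t$ converge strongly as $t\to0^+$ to a fixed point $q$ of $T$, and $\langle g(q)-q,J(p-q)\rangle\le0$ for all fixed points $p$ of $T$.

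**Theorem 4.2.** *Let $X$ be either reflexive with a weakly continuous duality map or uniformly smooth. Let $A$, $f$ and $F$ be as in Theorem 4.1, and assume (1.3). Then the sequence (1.2) converges strongly to a point $q\in N(A)$ satisfying (2.1) for $g=u+f$.*

*Proof.* In the first case, use Theorem 3.2 instead of Theorem 3.1 in Step 2 above. The condition $r_{n+1}/r_n\to1$ was used nowhere else.

In the second case, take $w_t$ and $q$ from the quoted result with $T=J_1$. Steps 1 and 3 are unchanged, so only (4.2) needs proof. Theorem 3.2 gives $a_n\to0$. Since $y_n=T(y_n+a_n)$, it follows that $y_n-Ty_n\to0$. Nonexpansiveness of $T$ gives
$$\langle(y_n-Ty_n)-(w_t-Tw_t),J(y_n-w_t)\rangle\ge0.$$
As $w_t-Tw_t=\frac t{1-t}(g(w_t)-w_t)$, we get
$$\limsup_{n\to\infty}\langle g(w_t)-w_t,J(y_n-w_t)\rangle\le0,\qquad0<t<1.$$
By uniform continuity of $J$ on bounded sets, this pairing tends to $\langle h,J(y_n-q)\rangle$ as $t\to0^+$, uniformly in $n$. Hence $\limsup_n\langle h,J(y_n-q)\rangle\le0$. Since $x_{n+1}-y_n\to0$, the same uniform continuity yields (4.2). ∎
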